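# Moment Stability of Randomly Switched Linear Systems in Polynomial Time: A Finite-Sample Approach to the p-Radius

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $p$-radius of a family of matrices decides the $p$-th moment stability of the associated randomly switched system. For even integers $p$ it is given by an eigenvalue. For other exponents, including $p=1$, no polynomial-time approximation scheme has been available for general matrices. This paper gives a fully polynomial randomized approximation scheme for every fixed rational $p>0$, without positivity, invertibility, irreducibility or mixing assumptions. The scheme averages the drift of a Lyapunov function over $M$ samples and $T$ steps, and needs only a simulator of the system. We also prove that high-precision computation is #P-hard whenever $p$ is not an even integer, and that exact comparison with $1$ is undecidable for odd $p$. As an application, the affinity dimension of a self-affine set in a fixed ambient dimension is approximated in randomized polynomial time.

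## 1. Introduction

Linear systems with random coefficients model packet loss, component failure and multiplicative noise. The growth rate of the $p$-th moment of their state is the $p$-radius, which was introduced in the study of wavelets [2, 3] and characterizes moment stability [4]. Up to normalization, its logarithm is the matrix pressure of fractal geometry and the generalized Lyapunov exponent of statistical physics. However, computing it for general matrices remains difficult unless $p$ is even.

For even $p$, the $p$-radius is obtained from a Kronecker power [5, 6]. The same formula holds for integer $p$ and nonnegative matrices. In [5], a geometric algorithm was given whose cost is exponential in the dimension. Jungers and Protasov [7] raised the question of the complexity of the $p$-radius. They proved hardness of approximation when $p$ is part of the input, and gave approximation schemes for nonnegative matrices. In [8], lower bounds were derived for arbitrary matrices and integer $p$. Morris [9] proved computability in general, by an inequality whose evaluation enumerates exponentially many products. He later gave a fast method for positive and dominated matrices [10]. To our knowledge, it has remained open whether the $p$-radius of general matrices can be approximated in time polynomial in the dimension and the inverse accuracy, for even one fixed $p$ that is not an even integer.

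A second line of work uses samples. In [11], generalized Lyapunov exponents were estimated by resampling a population of states according to their norms, without a polynomial worst-case guarantee. In [12], stability under arbitrary switching was certified from observed transitions. Han et al. [1] proposed to test a Lyapunov condition only on average, over $M$ trajectories of length $T$. They split the error into a bias depending on $T$ and a deviation depending on $M$. They control the bias by assuming a rate of ergodicity, and the deviation by clipping the cost.

This paper applies the idea of [1] to the $p$-radius. Neither of its two devices is available here. The system need not mix, and clipping removes the rare large trajectories that determine a moment. We replace the first by a bias bound valid for all linear systems. We replace the second by a sampling rule that bounds the relative variance of a whole cone of Lyapunov functions at once. The contributions are as follows.

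1. A model-free estimator attains relative accuracy $\varepsilon$ in dimension $d$ from $\tilde O(\kappa\, d^{1+\max(1,p/2)}\varepsilon^{-2})$ transitions, where $\kappa$ is a moment ratio (Theorem 1).
2. For every fixed rational $p>0$, the $p$-radius of arbitrary rational matrices has a fully polynomial randomized approximation scheme (Theorem 2).
3. Unless $p$ is an even integer, computing a prescribed number of digits is #P-hard. For odd $p$, it is undecidable whether the $p$-radius is at most $1$ (Theorem 3).

The sampling rule is a form of sensitivity sampling [13–15]. It combines the peeling argument of [16] with the volumetric spanners of [17]. The undecidability proof adapts an idea of Kiefer [18].

Section 2 states the problem. Section 3 proves the finite-sample guarantee. Section 4 gives the approximation scheme and its limits, and Section 5 gives two applications.

## 2. Preliminaries

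### 2.1 Problem statement

Consider the system
$$x_{t+1}=A(t)x_t,\qquad x_t\in\mathbb R^d, \tag{1}$$
where the $A(t)$ are independent copies of a random matrix $A$. Write $\Phi_t=A(t-1)\cdots A(0)$. The Euclidean norm is $|\cdot|$ and the operator norm is $\|\cdot\|$. Let $p>0$ and suppose $\mathbb E\|A\|^{p}<\infty$.

**Definition 1.** System (1) is *$p$-th moment stable* if $\mathbb E|x_t|^p\to0$ for every $x_0$. Its *$p$-radius* is
$$\rho_p=\lim_{t\to\infty}(\mathbb E\|\Phi_t\|^p)^{1/(pt)}=\inf_{t\ge1}(\mathbb E\|\Phi_t\|^p)^{1/(pt)}. \tag{2}$$

The two expressions agree by submultiplicativity. Hence stability is equivalent to $\rho_p<1$.

The aim is to compute a number in $[e^{-\varepsilon}\rho_p,\,e^{\varepsilon}\rho_p]$ with probability at least $1-\delta$. We consider two settings.

- In the *model-free* setting, a simulator accepts a state $x$ and returns $Ax$ for a fresh, unobserved copy of $A$.
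- In the *explicit* setting, the input lists rational matrices $A_1,\dots,A_m$ and their rational probabilities $\pi_i>0$.

Throughout, we put
$$\alpha=\min(p,1),\qquad q=\max(p,1),\qquad a=\sup_{|x|=1}(\mathbb E|Ax|^p)^{1/p},$$
so that $\alpha q=p$.

### 2.2 Sample-based stability analysis

**Assumption 1.** There is $\kappa\ge1$ such that, for all $x,y\in\mathbb R^d$,
$$\mathbb E|y^\top Ax|^{2p}\le\kappa\,(\mathbb E|y^\top Ax|^p)^2 .$$

**Remark 1.** Every system with finitely many modes satisfies Assumption 1 with $\kappa=1/\min_i\pi_i$. If the entries of $A$ are jointly Gaussian, then $y^\top Ax$ is a scalar Gaussian and $\kappa$ depends only on $p$. Theorem 2 will need no assumption.

The Lyapunov functions are taken from the cone $\mathcal C$ of functions
$$L(x)=\int|y^\top x|^p\,d\nu(y),$$
where $\nu$ is a positive measure with $\int|y|^pd\nu<\infty$. Define $(\mathcal PL)(x)=\mathbb E\,L(Ax)$.

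**Lemma 1.** The cone $\mathcal C$ contains $|\cdot|^p$ and is mapped into itself by $\mathcal P$. Under Assumption 1, every $L\in\mathcal C$ satisfies
$$\mathbb E\,L(Ax)^2\le\kappa\,(\mathcal PL)(x)^2. \tag{3}$$

*Proof.* A multiple of the standard Gaussian measure represents $|\cdot|^p$. If $\nu$ represents $L$, then the average of its images under $A^\top$ represents $\mathcal PL$. By Minkowski's integral inequality,
$$(\mathbb E\,L(Ax)^2)^{1/2}\le\int(\mathbb E|y^\top Ax|^{2p})^{1/2}d\nu(y)\le\sqrt\kappa\,(\mathcal PL)(x).\qquad\square$$

## 3. Finite-sample stability analysis

As in [1], a finite-time quantity serves as an intermediate between the samples and the limit. Here it is
$$Z_T=\sum_{j=1}^d\mathbb E|\Phi_Te_j|^p,$$
where $e_1,\dots,e_d$ is the standard basis. We first compare $Z_T^{1/(pT)}$ with $\rho_p$. We then estimate $Z_T$ from samples and combine the two errors.

Block triangularization classically gives a transient bound of order $T^{d-1}$. Its constant depends on how close the diagonal blocks are to being reducible. The next lemma removes this dependence.

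**Lemma 2.** Let $\gamma>0$, $\gamma\ge\rho_p$ and $K\ge\max(1,a/\gamma)$. For all $T\ge1$ and $|x|=1$,
$$\mathbb E|\Phi_Tx|^p\le\big[6d\,(8dKT)^{d-1}\big]^q\,\gamma^{pT}. \tag{4}$$
Consequently,
$$e^{-\omega}\rho_p\le Z_T^{1/(pT)}\le e^{\omega}\gamma,\qquad \omega=\frac{(d+1)\ln(8dKT)}{\alpha T}. \tag{5}$$

*Proof.* The plan is to replace one badly conditioned Lyapunov function by $d$ bounded ones that obey a triangular system of inequalities.

By continuity we may assume $\gamma>\rho_p$. After dividing $A$ by $\gamma$, we may assume $\gamma=1$. Set
$$g(x)=|x|^\alpha,\qquad N(x)=\Big(\sum_{t\ge0}\mathbb E|\Phi_tx|^p\Big)^{1/q}.$$
Both functions are finite, continuous, even, subadditive and homogeneous of degree $\alpha$, and $N\ge g$. Write $\|\cdot\|_q$ for the $L^q$ norm of a random variable. Then
$$\|N(Ax)\|_q\le N(x),\qquad \|g(Ax)\|_q\le Kg(x). \tag{6}$$

*Step 1: comparison with an ellipsoid.* Choose $b_1,\dots,b_d$ in the compact set $\{N\le1\}$ with maximal absolute determinant. Write $x=\sum_i c_ib_i$. Cramer's rule and maximality give $|c_i|^\alpha\le N(x)$. Subadditivity gives $N(x)\le\sum_i|c_i|^\alpha$. Therefore
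$$d^{-\alpha/2}|c|^\alpha\le N(x)\le d^{1-\alpha/2}|c|^\alpha .$$
So there is an invertible matrix $D$ with $N(x)\le g(Dx)\le dN(x)$ for all $x$.

Let $\sigma_1\le\dots\le\sigma_d$ be the $\alpha$-th powers of the singular values of $D$. Let $\Pi_i$ be the orthogonal projection onto the span of the first $i$ corresponding right singular vectors. Put $\Pi_0=0$ and $\Pi_i^\perp=I-\Pi_i$. Then, for $1\le i\le d$,
$$N(\Pi_ix)\le\sigma_i\,g(x),\qquad \sigma_i\,g(\Pi_{i-1}^\perp x)\le dN(x). \tag{7}$$

*Step 2: truncation at each scale.* We use the $K$-functional of interpolation theory. Define
$$N_i(x)=\min_{u+v=x}\Big[\frac{N(u)}{2\sigma_i}+g(v)\Big]\quad(1\le i\le d),\qquad N_{d+1}=0 .$$
The minimum is attained, and $N_i$ is continuous. We have
$$N_i\le g,\qquad g(\Pi_{i-1}^\perp x)\le2dN_i(x),\qquad \sigma_iN_i\le\sigma_{i+1}N_{i+1}\ \ (i<d). \tag{8}$$
The first inequality follows by taking $u=0$. The second follows from subadditivity and (7) applied to $u$. The third follows from $\sigma_i\le\sigma_{i+1}$.

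Let $(u,v)$ attain $N_i(x)$. Comparing it with $(u+\Pi_iv,\ \Pi_i^\perp v)$ and using (7) gives
$$g(v)\le\frac{N(\Pi_iv)}{2\sigma_i}+g(\Pi_i^\perp v)\le\tfrac12g(v)+g(\Pi_i^\perp v).$$
Thus $g(v)\le2g(\Pi_i^\perp v)$. For $i=d$ this forces $v=0$. For $i<d$, we use (7), (8) and $N(u)\le2\sigma_iN_i(x)$ to get
$$g(\Pi_i^\perp v)\le g(\Pi_i^\perp x)+g(\Pi_i^\perp u)\le2dN_{i+1}(x)+\frac{dN(u)}{\sigma_{i+1}}\le4dN_{i+1}(x).$$
In both cases $g(v)\le8dN_{i+1}(x)$.

Now $N_i(Ax)\le N(Au)/(2\sigma_i)+g(Av)$. Minkowski's inequality and (6) yield
$$\|N_i(Ax)\|_q\le N_i(x)+8dK\,N_{i+1}(x). \tag{9}$$

*Step 3: iteration.* Let $|x|=1$ and $y_i(t)=\|N_i(\Phi_tx)\|_q$. Conditioning on $\Phi_t$ and applying (9) gives
$$y_i(t+1)\le y_i(t)+8dK\,y_{i+1}(t),\qquad y_i(0)\le1,\qquad y_{d+1}=0 .$$
Hence
$$y_1(T)\le\sum_{j=0}^{d-1}\binom Tj(8dK)^j\le e\,(8dKT)^{d-1}.$$
By (8) we have $g\le2dN_1$. Since $2e<6$, this proves (4).

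Summing (4) over the basis gives $Z_T\le(8dKT)^{q(d+1)}\gamma^{pT}$. On the other side, (2) gives $\rho_p^{pT}\le\mathbb E\|\Phi_T\|^p\le d^{p/2}Z_T$. These two bounds imply (5). $\square$

We now turn to sampling. A state of small norm may dominate the moment at a later time, so states should not be selected by their norms. The next lemma gives probabilities that suit every Lyapunov function in $\mathcal C$. For a population size $M$, put
$$H=\lceil\log_2(2M)\rceil,\qquad S=2^{p+1}(3d)^{\max(1,p/2)}H. \tag{10}$$

**Lemma 3.** Given at most $M$ vectors $z_i\in\mathbb R^d$, one can find integers $0\le k_i\le1+p^{-1}\log_2(6dHM)$ such that the numbers $r_i=2^{-pk_i}$ satisfy $\sum_ir_i\le1$ and
$$L(z_i)\le S\,r_i\sum_jL(z_j)\qquad\text{for all } i \text{ and all } L\in\mathcal C. \tag{11}$$
For integer vectors and rational $p$, this takes polynomial time.

*Proof.* We first show that any finite list of vectors has a sublist $\mathcal B$ of at most $3d$ members such that
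$$(y^\top z)^2\le\sum_{b\in\mathcal B}(y^\top b)^2\qquad\text{for all } y \text{ and all } z \text{ in the list}. \tag{12}$$
If the list has at most $3d$ members, take all of them. If all its vectors vanish, take any $3d$ of them.

Otherwise, keep a minimal set of coordinates that determines the vectors in the span of the list. Start with $3d$ members that include a basis of the span, and put $\Gamma=\sum_{b\in\mathcal B}bb^\top\succ0$. Since $\sum_b b^\top\Gamma^{-1}b\le d$, some $b\in\mathcal B$ has $b^\top\Gamma^{-1}b\le1/3$. If a member $z$ has $z^\top\Gamma^{-1}z>1$, it lies outside $\mathcal B$, and we exchange $b$ for $z$. Then
$$\det(\Gamma-bb^\top+zz^\top)\ge\det\Gamma\,(1-b^\top\Gamma^{-1}b)(1+z^\top\Gamma^{-1}z)>\tfrac43\det\Gamma .$$
So the exchanges stop. For integer vectors they stop after polynomially many steps, because $\det\Gamma$ is a positive integer of polynomial bit length. At termination $z^\top\Gamma^{-1}z\le1$ for every member $z$, and (12) follows from the Cauchy–Schwarz inequality.

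Apply this construction to the given list to obtain a layer $\mathcal B_1$. Remove it and repeat, obtaining $\mathcal B_2,\mathcal B_3,\dots$ until the list is empty. If $z_i\in\mathcal B_\ell$, then (12) holds for $z_i$ with each of $\mathcal B_1,\dots,\mathcal B_\ell$. Hence, for each $j\le\ell$,
$$|y^\top z_i|^p\le(3d)^{\max(0,p/2-1)}\sum_{b\in\mathcal B_j}|y^\top b|^p .$$
Average over these $\ell$ disjoint layers and integrate in $y$. This gives
$$L(z_i)\le\frac{(3d)^{\max(0,p/2-1)}}{\ell}\sum_jL(z_j).$$
Set $k_i=\big\lceil\lceil\log_2(3dH\ell)\rceil/p\big\rceil$. Then
$$3dH\ell\le r_i^{-1}\le2^{p+1}\,3dH\ell .$$
The right inequality gives (11). The left one gives $\sum_ir_i\le H^{-1}\sum_{\ell\le M}\ell^{-1}\le1$. $\square$

The samples are generated as follows. Let $M\ge d$, and let the population at time $0$ be $e_1,\dots,e_d$. Given the population $(z_{t,i})_i$, compute $k_i$ and $r_i$ by Lemma 3. Then draw $M$ independent offspring according to
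$$z_{t+1,j}=\begin{cases}2^{k_i}Az_{t,i}&\text{with probability } r_i,\\ 0&\text{with probability } 1-\sum_ir_i,\end{cases} \tag{13}$$
with a fresh copy of $A$ each time. The estimates are
$$\hat Z=M^{-T}\sum_{j=1}^M|z_{T,j}|^p,\qquad \hat\rho=\hat Z^{1/(pT)}. \tag{14}$$

**Lemma 4.** Suppose that Assumption 1 holds and $Z_T>0$. If $\beta>0$ and $M\ge4\kappa S/\beta$, then
$$\mathbb P\big(e^{-\beta T}Z_T\le\hat Z\le e^{\beta T}Z_T\big)\ge1-2e^{-\beta T/2}-Te^{-M/(8\kappa S)} .$$

*Proof.* Use the Lyapunov functions $L_t=\mathcal P^{T-t}|\cdot|^p\in\mathcal C$. They satisfy $\mathcal PL_{t+1}=L_t$. Put
$$W_t=M^{-t}\sum_iL_t(z_{t,i}).$$
Then $W_0=Z_T$ and $W_T=\hat Z$.

Condition on the past up to time $t$, and let $z'$ be one offspring. Homogeneity and $r_i2^{pk_i}=1$ give
$$\mathbb E\,L_{t+1}(z')=\sum_iL_t(z_{t,i}).$$
By (3) and (11),
$$\mathbb E\,L_{t+1}(z')^2\le\kappa\sum_i\frac{L_t(z_{t,i})^2}{r_i}\le\kappa S\Big(\sum_iL_t(z_{t,i})\Big)^2 .$$
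So, when $W_t>0$, the ratio $R_t=W_{t+1}/W_t$ is an average of $M$ conditionally independent nonnegative variables. Each has mean $1$ and second moment at most $v=\kappa S$. When $W_t=0$, we have $W_{t+1}=0$ almost surely, and we set $R_t=1$. The ratios telescope:
$$\hat Z/Z_T=\prod_{t<T}R_t. \tag{15}$$
This product has mean $1$. By Markov's inequality, it exceeds $e^{\beta T}$ with probability at most $e^{-\beta T}$.

For the lower tail, use $e^{-s}\le1-s+s^2/2$ for $s\ge0$. For every $\lambda>0$ it gives
$$\mathbb P(R_t<\tfrac12)\le\exp\big(M(-\lambda/2+\lambda^2v/2)\big).$$
With $\lambda=1/(2v)$, the right side is $e^{-M/(8v)}$.

Next, for $R\ge1/2$,
$$\frac1R=1-(R-1)+\frac{(R-1)^2}{R}\le1-(R-1)+2(R-1)^2 .$$
The last expression is positive for every real $R$. Let $U_t=1/R_t$ if $R_t\ge1/2$, and $U_t=0$ otherwise. The conditional mean of $U_t$ is then at most $1+2v/M\le e^{\beta/2}$. Hence $\mathbb E\prod_{t<T}U_t\le e^{\beta T/2}$. By Markov's inequality,
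$$\mathbb P\Big(\prod_{t<T}R_t<e^{-\beta T}\text{ and all }R_t\ge\tfrac12\Big)\le e^{-\beta T/2}.$$
A union bound completes the proof. $\square$

**Remark 2.** The average $T^{-1}\sum_t\ln R_t$ plays the role of the sampled Lyapunov drift in [1]. The functions $L_t$ are unknown and may be hard to compute. By (15) they never have to be evaluated, and by (11) the sampling rule does not depend on them.

**Theorem 1.** Suppose that Assumption 1 holds. Let $\gamma>0$, $0<\varepsilon<1$ and $K\ge\max(1,a/\gamma)$. If
$$T\ge\frac{2(d+1)\ln(8dKT)}{\alpha\varepsilon},\qquad M\ge\max\Big(d,\ \frac{8\kappa S}{p\varepsilon}\Big), \tag{16}$$
then
$$e^{-\varepsilon}\rho_p\le\hat\rho\le e^{\varepsilon}\max(\rho_p,\gamma) \tag{17}$$
with probability at least
$$1-2e^{-p\varepsilon T/4}-Te^{-M/(8\kappa S)}. \tag{18}$$

*Proof.* If $Z_T=0$, then $\rho_p=0$ by (2). Also $\hat Z=0$ almost surely, because $\mathbb E\hat Z=Z_T$ by the first-moment computation in Lemma 4. So (17) holds.

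Otherwise, apply Lemma 2 with $\max(\rho_p,\gamma)$ in place of $\gamma$. By (16), $\omega\le\varepsilon/2$. Lemma 4 with $\beta=p\varepsilon/2$ shows that, with probability at least (18), $\hat\rho$ is within a factor $e^{\varepsilon/2}$ of $Z_T^{1/(pT)}$. Combining this with (5) gives (17). $\square$

**Remark 3.** Take $\gamma=1/2$ and $\varepsilon\le1/4$. Declare stability if $\hat\rho<e^{-\varepsilon}$, and instability if $\hat\rho>e^{\varepsilon}$. On the event (17), every declaration is correct, and one is made whenever $|\ln\rho_p|>2\varepsilon$. For fixed $p$, confidence $1-\delta$ is reached with
$$MT=\tilde O\big(\kappa\,d^{1+\max(1,p/2)}\varepsilon^{-2}\big)$$
transitions. Here $\tilde O$ hides powers of logarithms of $d,K,\kappa,1/\varepsilon$ and $1/\delta$. The power $\varepsilon^{-2}$ is optimal, since the scalar case with two modes contains the problem of testing the bias of a coin.

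## 4. Computing the p-radius with a probabilistic guarantee

### 4.1 Approximation scheme

Three points separate Theorem 1 from a polynomial-time algorithm. Some modes may have exponentially small probability, the floor $\gamma$ must be removed, and the arithmetic must use polynomially many bits.

**Theorem 2.** There is a randomized algorithm with the following property. Its input consists of rational $d\times d$ matrices $A_1,\dots,A_m$, rational probabilities $\pi_i>0$, and rationals $p>0$ and $\varepsilon,\delta\in(0,1)$. With probability at least $1-\delta$, its output lies in
$$[e^{-\varepsilon}\rho_p,\ e^{\varepsilon}\rho_p].$$
Its bit complexity is polynomial in the input length, $(12d)^{p/2}$, $1/p$, $1/\varepsilon$ and $\log(1/\delta)$. In particular, it is fully polynomial for each fixed $p$.

*Proof.* *Equal probabilities.* Compute positive rationals $w_i$ within a factor $e^{\varepsilon/4}$ of $(m\pi_i)^{1/p}$. Choose a positive integer $h$ such that all $B_i=hw_iA_i$ are integer matrices. These numbers have polynomial bit length.

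Let $\rho'$ be the $p$-radius of the $B_i$ under uniform switching. Comparing the contributions of each word to (2) shows that $\rho'/h$ is within a factor $e^{\varepsilon/4}$ of $\rho_p$. The new system satisfies Assumption 1 with $\kappa=m$.

*Removing the floor.* Suppose that some product of the $B_i$ is not nilpotent. The product of its nonzero eigenvalues is a nonzero integer, so its spectral radius is at least $1$. Its powers are words of arbitrarily large length $t$, with norm at least $1$ and probability $m^{-t}$. Hence $\rho'\ge m^{-1/p}$.

Suppose instead that all products are nilpotent. Levitzki's theorem states that a semigroup of nilpotent matrices is simultaneously triangularizable [19]. So all products of length $d$ vanish. In this case $\rho'=0$, and $\hat\rho=0$ for every $T\ge d$.

Apply Theorem 1 to the $B_i$ with accuracy $\varepsilon/4$, with $\gamma=m^{-1/p}$, and with an integer $K\ge\max(1,m^{1/p}\max_i\|B_i\|)$ of polynomial bit length. By (10), there are $T$ and $M$ of the stated polynomial size that satisfy (16) and make (18) at least $1-\delta/2$. Condition (16) implies $T\ge d$. So in both cases $\hat\rho$ is within a factor $e^{\varepsilon/4}$ of $\rho'$, with probability at least $1-\delta/2$.

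*Bit complexity.* Every vector in (13) has integer entries. Each step multiplies it by one $B_i$ and by a power $2^{k}$ bounded in Lemma 3. Its bit length therefore stays polynomial, and Lemma 3 can be run in exact arithmetic.

There are at most $2MT$ random choices. Each can be simulated with fair bits to total variation error $\delta/(4MT)$ in polynomial time. This adds at most $\delta/2$ to the failure probability. Finally, $\hat Z$ is a sum of nonnegative terms, so $\hat\rho/h$ can be evaluated within a factor $e^{\varepsilon/4}$ in polynomial time. The three errors multiply to less than $e^\varepsilon$. $\square$

The procedure is summarized below.

> **Algorithm 1.** Approximation of the $p$-radius
> 1. Form the integer matrices $B_i=hw_iA_i$, and choose $M$ and $T$ as above.
> 2. Start from the population $e_1,\dots,e_d$.
> 3. Repeat $T$ times: compute $k_i$ and $r_i$ by Lemma 3, and draw $M$ offspring by (13), with $A$ uniform on $B_1,\dots,B_m$.
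> 4. Return $\hat\rho/h$, with $\hat\rho$ given by (14).

### 4.2 Limits of computation

For even $p$, the number $\rho_p^p$ is the spectral radius of $\sum_i\pi_iA_i^{\otimes p}$ [5, 6]. For such a fixed $p$, one can compute $b$ digits in time polynomial in $b$ and the input length. We now show that no other rational exponent has this property, unless #P-hard problems can be solved in polynomial time.

**Theorem 3.** Fix a rational $p>0$.

(i) If $p$ is not an even integer, then computing $\rho_p$ within $2^{-b}$, with $b$ given in unary, is #P-hard under Turing reductions. This holds for two equiprobable integer matrices.

(ii) If $p$ is an odd integer, then it is undecidable in the explicit setting whether $\rho_p\le1$.

*Proof.* (i) We reduce from #PARTITION. This is the #P-complete problem of counting the sign choices with $\sum_{i=1}^n\pm c_i=0$, for given integers $c_i$.

Let $f(x)=|x|^p$ and $k=\lfloor p\rfloor+1$, and let $\Delta$ be the forward difference operator. There is an integer $j_0$ with $\eta=\Delta^kf(j_0)\ne0$. Otherwise $f$ would agree on $\mathbb Z$ with a polynomial. Its growth would force $p$ to be an integer, the polynomial would be $x^p$, and the value at $-1$ would force $p$ to be even.

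Let $X=\Lambda\sum_i\pm c_i$, with independent uniform signs and a large integer $\Lambda$. If $X\ne0$, then $|X|\ge\Lambda$. The mean value theorem for finite differences then gives $\Delta^kf(j_0+X)=O(\Lambda^{p-k})$, with a constant depending only on $p$. Thus
$$\mathbb E\,\Delta^kf(j_0+X)=\eta\,\mathbb P(X=0)+O(\Lambda^{p-k}).$$
Some $\Lambda=2^{O(n)}$ makes the error smaller than $|\eta|2^{-n}/4$. The count is then determined by the moments $\mathbb E|j+X|^p$ for $j_0\le j\le j_0+k$, each known to accuracy $2^{-O(n)}$.

To encode one such moment, split $\mathbb R^{2(n+1)}$ into blocks $0,\dots,n$ of dimension two. For $1\le i\le n$, let $A_\pm$ map block $i-1$ to block $i$ by
$$(u,v)\mapsto(u,\ v\pm\Lambda c_iu).$$
Let both matrices map block $n$ to block $0$ by $(u,v)\mapsto(ju+v,\,0)$.

A vector in any block reaches the first coordinate axis of block $0$ within $n+1$ steps. Each further cycle multiplies it by an independent copy of $j+X$. Hence
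$$\rho_p^{\,p(n+1)}=\mathbb E|j+X|^p .$$
Polynomially many digits of $\rho_p$ give this moment to the required accuracy.

(ii) For rational matrices $C_1,\dots,C_k$ and rational vectors $u,v$, put $f(w)=u^\top C_wv$, where $C_w$ is the product along the word $w$. It is undecidable whether $f(w)\ge0$ for all $w$. Indeed, this includes the emptiness problem for probabilistic automata with a cutpoint [20].

Choose a rational $\pi>0$ with $k\pi\max(1,\max_i\|C_i\|^p)<1/2$. Put
$$s=\sum_w\pi^{|w|}f(w)^p,\qquad \bar s=\sum_w\pi^{|w|}|f(w)|^p .$$
Since $p$ is odd, $\bar s\le s$ holds exactly when $f\ge0$. The number $s$ is rational and computable, because
$$s=(u^{\otimes p})^\top\Big(I-\pi\sum_iC_i^{\otimes p}\Big)^{-1}v^{\otimes p}.$$
If $s\le0$, then $f\ge0$ is equivalent to $f\equiv0$, which linear algebra decides. So assume $s>0$, and choose a positive integer $c$ with $c^ps\ge2$.

Let $A$ equal each $C_i$ with probability $\pi$, the matrix $cvu^\top$ with probability $1/(c^ps)$, and zero otherwise. Cut each word at the occurrences of $cvu^\top$. This gives, for $z\ge0$,
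$$\sum_{t\ge0}z^t\,\mathbb E\|\Phi_t\|^p=G_0(z)+G_1(z)\sum_{j\ge0}F(z)^j,\qquad F(z)=\frac zs\sum_w(\pi z)^{|w|}|f(w)|^p .$$
Here $G_0$ collects the words with no occurrence, and $G_1$ those with exactly one. The series $G_0$, $G_1$ and $F$ converge on $[0,2)$. Moreover, $G_1>0$ on $(0,2)$, and $F$ is continuous and strictly increasing.

The left side has radius of convergence $\rho_p^{-p}$. Therefore $\rho_p\le1$ holds exactly when $F(1)=\bar s/s\le1$, that is, when $f\ge0$. $\square$

**Remark 4.** Theorem 2 is consistent with the hardness result of [7], in which $p$ grows with the input. Under uniform switching, $\rho_p$ is within a factor $m^{1/p}$ of the joint spectral radius, which is NP-hard to approximate. A running time that is also polynomial in $p$ would therefore imply $\mathrm{NP}\subseteq\mathrm{BPP}$.

## 5. Applications

The first application is to Markov jump systems $x_{t+1}=A_{\theta_t}x_t$, where $\theta_t$ is a Markov chain on $m$ modes with transition matrix $(\pi_{ij})$. Their $p$-radius is defined by the limit in (2), with $\theta_0$ uniform.

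**Corollary 1.** Theorem 2 holds for Markov jump systems with rational data.

*Proof.* Use the standard lifting to $\mathbb R^{md}$. Choose the matrix $e_je_i^\top\otimes A_i$ with probability $\pi_{ij}/m$, independently at each step. A product vanishes unless its pairs $(i,j)$ form a path. So the $p$-th moment of the norm of a product of length $t$ is
$$m^{-t}\sum_i\mathbb E\big[\|A_{\theta_{t-1}}\cdots A_{\theta_0}\|^p\ \big|\ \theta_0=i\big].$$
The required radius is thus $m^{1/p}$ times that of the lifted system. $\square$

The second application uses the polynomial dependence on $1/p$. Let $A_1,\dots,A_m$ be invertible rational matrices with $\|A_i\|\le e^{-c}$, for a given rational $c\in(0,1)$. For an integer $0\le k<d$ and $k\le s\le k+1$, define
$$\varphi^s(A)=\|\wedge^kA\|^{k+1-s}\,\|\wedge^{k+1}A\|^{s-k},\qquad P(s)=\lim_{t\to\infty}\frac1t\ln\sum_{|w|=t}\varphi^s(A_w).$$
Falconer's affinity dimension [21], capped at $d$, is $s_*=\max\{s\in[0,d]:P(s)\ge0\}$. It was shown to be computable in [9], and a fast algorithm is known under a domination hypothesis [22]. The following result needs no such hypothesis.

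**Corollary 2.** For fixed $d$, the number $s_*$ can be approximated within $\varepsilon$, with probability at least $1-\delta$, in time polynomial in the input length, $1/c$, $1/\varepsilon$ and $\log(1/\delta)$.

*Proof.* Let $n=\lceil2/\varepsilon\rceil$. For a grid point $s=k+j/n$ with $1\le j\le n$, set
$$\Psi(A)=\mathrm{Sym}^{n-j}(\wedge^kA)\otimes\mathrm{Sym}^{j}(\wedge^{k+1}A).$$
The map $\Psi$ is multiplicative, and its dimension is polynomial in $n$ for fixed $d$. In the induced Euclidean norm, $\|\Psi(A)\|^{1/n}=\varphi^s(A)$. Hence
$$P(s)=\ln m+\frac1n\ln\rho_{1/n},$$
where $\rho_{1/n}$ is the radius of the $\Psi(A_i)$ under uniform switching. This radius does not depend on the basis, and the matrices are rational in the monomial basis. Theorem 2 therefore gives all $dn$ values $P(s)$ within $c/n$, with joint probability at least $1-\delta$, in the stated time.

The function $P$ is continuous, and $P(s')\le P(s)-c(s'-s)$ for $s'\ge s$. So the estimate is positive for $s<s_*-1/n$ and nonpositive for $s\ge s_*+1/n$. Return the first grid point with a nonpositive estimate, or $d$ if there is none. The error is at most $2/n\le\varepsilon$. $\square$

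## 6. Conclusion and discussion

This paper has shown that the $p$-radius of arbitrary rational matrices can be approximated in fully polynomial randomized time for every fixed rational $p>0$. The analysis follows the division of [1] into a finite-time bias and a sampling deviation, and bounds both without mixing or clipping. High-precision computation is #P-hard unless $p$ is an even integer.

Two questions are left open. The first is whether the scheme can be made deterministic. The second is whether the strict inequality $\rho_p<1$ is decidable when $p$ is not even, since Theorem 3(ii) concerns only the non-strict inequality and odd $p$.
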